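# A Short Proof of Non-Adaptive Proper Learning of Sparse Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty proved that $s$-sparse polynomials over GF(2) in $n$ variables can be properly learned under the uniform distribution, with error $\epsilon$, in polynomial time from $(s/\epsilon)^{O(1)}\log n$ non-adaptive queries. His proof passes through five reductions, a simulation of queries over extension fields, and sparse interpolation. We give a short, self-contained proof that uses none of these. Our randomized algorithm draws two lists of uniform assignments, queries their pairwise bitwise ANDs, and extracts the low-degree monomials from the matrix of answers by Gaussian elimination. It makes $\tilde O(s^6/\epsilon^2)\log n$ queries, which improves Bshouty's main bound, and it has the same $\tilde O(n)\cdot poly(s,1/\epsilon)$ bound on the running time.

## 1 Introduction

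Each function $f:\{0,1\}^n\to\{0,1\}$ can be written in exactly one way as a sum over GF(2) of distinct monomials $x_I=\prod_{i\in I}x_i$. We call $f$ an *$s$-sparse polynomial* when this sum has at most $s$ terms.

We work in the query model of learning [1, 14]. The learner knows $n$, $s$ and $\epsilon$, and may ask for the value of an unknown $s$-sparse polynomial $f$ at points of $\{0,1\}^n$. With probability at least $2/3$, it must return a function $h$ with $\mathbf{Pr}_x[f(x)\ne h(x)]\le\epsilon$ for uniform $x$. The learner is *proper* if $h$ is also an $s$-sparse polynomial. It is *non-adaptive* if it fixes all its queries before seeing any answer.

Several efficient adaptive learners are known; see, for example, [3, 11, 12]. For real-valued polynomials on the Boolean cube, Kang et al. [9] give non-adaptive algorithms when the monomials are random, and Erginbas et al. [8] give adaptive algorithms under a non-cancellation assumption. Neither result covers arbitrary sparse polynomials over GF(2).

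The first polynomial-time non-adaptive learner for this class is due to Bshouty [4]. It makes $O((s/\epsilon)^{\gamma}\log n)$ queries, where $\gamma$ lies between $2.66$ and $6.922$ and depends on $s$ and $\epsilon$. His proof, the only earlier one we know of, bounds the degree by random projections and treats one degree at a time. It then turns monomials into determinants, simulates queries over $\mathrm{GF}(2^t)$ through a tower of fields, and turns the determinants back into monomials. Finally, it runs a variant of the Ben-Or–Tiwari algorithm [2], which factors univariate polynomials.

We prove his theorem directly.

**Theorem 1.** *Under the uniform distribution, $s$-sparse polynomials over* GF(2) *are properly learnable by a randomized non-adaptive algorithm with $O((s/\epsilon)^6\log n)$ queries and running time $\tilde O(n)\cdot poly(s,1/\epsilon)$.*

The proof consists of a counting argument, a union bound, and two short lemmas of linear algebra over GF(2). The precise statement is Theorem 2. It implies the explicit bound of [4, Theorem 2] throughout its range, including the dependence on the confidence parameter.

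Section 2 explains the idea and its sources. Section 3 fixes notation and proves the counting lemma. Section 4 gives the algorithm and completes the proof. Section 5, which is not needed for Theorem 1, shows that the same algorithm with biased samples makes fewer queries when $\epsilon$ is small.

## 2 Techniques

As in [3, 4], it suffices to find the monomials of $f$ of degree at most about $\log(s/\epsilon)$, which we call small. Let $a*b$ be the bitwise AND of $a$ and $b$. We draw random lists $A$ and $B$ and query the matrix $(f(a*b))_{a\in A,b\in B}$.

For a fixed $a$, the polynomial $f(a*x)$ is a sum of some of the monomials of $f$. With enough choices of $a$, each small monomial of $f$ is a linear combination of these polynomials. Its vector of values on $B$ therefore lies in the row space $W$ of the matrix. With enough choices of $b$, no other small monomial has this property.

This gives a test, but there are too many small monomials to test them all, so we search greedily. The multiples of $x_I$ vanish wherever $x_I$ does, and this is a linear condition on the vectors of $W$. We enlarge $I$ as long as some vector outside the span of those already found satisfies the condition. Each such search increases the dimension of that span, so there are at most $s$ searches. We show that every small monomial of $f$ is the outcome of one of them. The large monomials may produce false candidates, but the test rejects these, so they never have to be removed from $f$.

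Several ingredients are known. The restrictions $f(a*x)$ are used adaptively in [3]. The matrix $(f(a*b))$ is an analogue of the Hankel matrix of Ben-Or and Tiwari [2], in the spirit of the interpolation over abelian monoids of Dress and Grabmeier [7]. The connection between its rank and the number of monomials is standard in communication complexity [5]. Testing a candidate by membership in a span is the principle behind subspace methods such as [13]. Lemma 1 and its counting argument go back to Karpinski and Luby [10]. Our contribution is to show that a random submatrix exposes the small monomials even in the presence of large ones, and that the greedy search finds them (Lemmas 3 and 4).

## 3 Definitions and Preliminary Results

Throughout, $n\ge2$, $s\ge1$, $0<\epsilon<1$, $0<\delta\le1/3$, and $\log$ is to base 2. Polynomials are multilinear, so $x_i^2=x_i$, and $x_\emptyset=1$. All linear algebra is over GF(2). A polynomial *contains* a monomial if that monomial has coefficient 1 in it. For a list $B$ of assignments, we write $g|_B=(g(b))_{b\in B}$.

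Let $f$ be the target, and put
$$d=\lceil\log(s/\epsilon)\rceil .$$
A monomial is *small* if its degree is at most $d$. Let $f_{\le d}$ be the sum of the small monomials of $f$. It is $s$-sparse, and
$$\mathbf{Pr}_x[f(x)\ne f_{\le d}(x)]\le s2^{-d}\le\epsilon. \tag{1}$$

Let $G$ be the linear span of the monomials of $f$, so $\dim G\le s$. Every monomial $M$ satisfies $M(a*x)=M(a)M(x)$. Hence, for every assignment $a$,
$$f(a*x)=\sum_{M\text{ in }f}M(a)\,M(x)\ \in G. \tag{2}$$

We need one fact about sparse polynomials.

**Lemma 1.** *If $g$ has at most $r$ monomials and at least one of them is small, then $\mathbf{Pr}_x[g(x)=1]\ge 2^{-d}/r$ for uniform $x$.*

*Proof.* Let $Z$ be the set of assignments that satisfy at least one monomial of $g$. The small monomial gives $|Z|\ge2^{n-d}$.

For $z\in Z$, let $x_J$ have the largest degree among the monomials of $g$ that $z$ satisfies. Substitute $x_i=z_i$ in $g$ for all $i\notin J$. A monomial $x_K$ of $g$ turns into $x_J$ only if $K\supseteq J$ and $z$ satisfies $x_K$, which forces $K=J$. So $x_J$ is not cancelled, and the resulting polynomial is nonzero. Hence some $y$ that agrees with $z$ outside $J$ has $g(y)=1$.

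The pair $(y,J)$ determines $z$, because $z$ is all ones on $J$. Therefore $|Z|\le r\,|g^{-1}(1)|$. □

## 4 The Learning Algorithm

We first show that the algorithm returns $f_{\le d}$ with probability at least $2/3$, and then count its queries and steps.

### 4.1 The Algorithm and Its Correctness

Put $\rho=2^{-d}/(2s)$.

> **Algorithm Learn**
>
> 1. Draw a list $A$ of $\lceil (s+2)/\rho\rceil$ assignments and a list $B$ of $\lceil (s+3+d\ln(n+1))/\rho\rceil$ assignments, all independent and uniform.
>
> 2. Query $f(a*b)$ for all $a\in A$ and $b\in B$. Let $W$ be the span of the rows $(f(a*b))_{b\in B}$, $a\in A$. For $I\subseteq[n]$, write
> $$W_I=\{w\in W:\ w_b=0\text{ for all }b\in B\text{ with }x_I(b)=0\}.$$
>
> 3. Set $U=\{0\}$ and $L=\emptyset$. While $U\ne W$, perform the following *round*.
>
>    (a) Set $I=\emptyset$. For $i=1,\dots,n$: if $W_{I\cup\{i\}}\not\subseteq U$, add $i$ to $I$.
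>
>    (b) If $|I|\le d$ and $x_I|_B\in W$, add $x_I$ to the set $L$.
>
>    (c) Replace $U$ by $U+W_I$.
>
> 4. Output the sum of the monomials in $L$.

The algorithm is non-adaptive, since its queries depend only on $A$ and $B$. By (2), every vector of $W$ equals $g|_B$ for some $g\in G$, so $\dim W\le s$.

We have $W_\emptyset=W$, and the subspace $W_I$ can only shrink as $I$ grows. So at the end of step 3(a),
$$W_I\not\subseteq U\qquad\text{and}\qquad W_{I\cup\{i\}}\subseteq U\ \text{ for all } i\notin I. \tag{3}$$
In particular, each round increases $\dim U$. There are thus at most $s$ rounds, and the output is always $s$-sparse.

The next lemma is the only place where probability is used.

**Lemma 2.** *With probability at least $2/3$, both of the following hold.*

**(A)** *If $g\in G$ vanishes on $A$, then $g$ contains no small monomial.*

**(B)** *Let $h=g+x_I$ or $h=(1+x_i)g$, where $g\in G$, $|I|\le d$ and $i\in[n]$. If $h$ vanishes on $B$, then $h$ contains no small monomial.*

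*Proof.* All these polynomials are $2s$-sparse. By Lemma 1, any one of them that contains a small monomial vanishes on $m$ independent uniform assignments with probability at most $(1-\rho)^m\le e^{-\rho m}$. There are at most $2^s$ polynomials in (A), and at most $2^s((n+1)^d+n)\le2^{s+1}(n+1)^d$ in (B). The failure probability is therefore at most
$$2^se^{-\rho|A|}+2^{s+1}(n+1)^de^{-\rho|B|}\le 2e^{-2}<1/3. \qquad\square$$

We now justify the test in step 3(b).

**Lemma 3.** *Assume* (A) *and* (B). *A small monomial $x_I$ is contained in $f$ if and only if $x_I|_B\in W$.*

*Proof.* Suppose $x_I|_B\in W$, so $x_I|_B=g|_B$ for some $g\in G$. Then $g+x_I$ vanishes on $B$, and by (B) it does not contain $x_I$. Hence $g$ contains $x_I$, and so does $f$.

Conversely, suppose $f$ contains $x_I$. Consider the matrix $(M(a))$, with rows indexed by $a\in A$ and columns indexed by the monomials $M$ of $f$. Its kernel consists of the coefficient vectors of those $g\in G$ that vanish on $A$. By (A), all these vectors are zero in coordinate $x_I$. The unit vector of that coordinate is thus orthogonal to the kernel, so it is the sum of the rows in some sublist $A'$ of $A$. By (2),
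$$\sum_{a\in A'}f(a*x)=\sum_{M\text{ in }f}\Big(\sum_{a\in A'}M(a)\Big)M(x)=x_I .$$
Evaluating on $B$ gives $x_I|_B\in W$. □

It remains to show that the search misses nothing.

**Lemma 4.** *Assume* (A) *and* (B). *For every small monomial $x_J$ of $f$, some round ends with $I=J$.*

*Proof.* Consider the subspace
$$V=\{g|_B:\ g\in G\text{ and }g\text{ does not contain }x_J\}.$$
For each such $g$, the polynomial $g+x_J$ contains $x_J$, so by (B) it does not vanish on $B$. Thus $x_J|_B\notin V$. By Lemma 3, $x_J|_B\in W$, so $W\not\subseteq V$.

Since $U$ grows from $\{0\}$ to $W$, there is a round that starts with $U\subseteq V$ and finds a set $I$ with $W_I\not\subseteq V$. Choose $g\in G$ with $g|_B\in W_I\setminus V$. Then $g$ contains $x_J$.

Suppose $i\in I\setminus J$. Since $g|_B\in W_I$, we have $g(b)=0$ for every $b\in B$ with $b_i=0$. Hence $(1+x_i)g$ vanishes on $B$. But this polynomial contains $x_J$, because $g$ does and every monomial of $x_ig$ involves $x_i$. This contradicts (B), so $I\subseteq J$.

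Now suppose $i\in J\setminus I$. Then $I\cup\{i\}\subseteq J$, and (3) gives
$$x_J|_B\in W_J\subseteq W_{I\cup\{i\}}\subseteq U\subseteq V,$$
which is again a contradiction. So $I=J$. □

### 4.2 Query and Time Complexity

**Theorem 2.** *There is a randomized non-adaptive algorithm that, for every $s$-sparse polynomial $f$ over* GF(2), *outputs $f_{\le d}$ with probability at least $1-\delta$. In particular, it properly learns $f$ with error at most $\epsilon$ under the uniform distribution. It makes*
$$q=O\!\left(\left(\frac{s^6}{\epsilon^2}+\frac{s^5}{\epsilon^2}\,\log\frac{2s}{\epsilon}\,\log n\right)\log\frac1\delta\right)$$
*queries, and its running time is $\tilde O(n)\cdot poly(s,1/\epsilon)\log(1/\delta)$.*

*Proof.* Suppose (A) and (B) hold. By Lemma 4, every small monomial of $f$ reaches step 3(b). By Lemma 3, that step accepts these monomials and no others. So, by Lemma 2, **Learn** outputs $f_{\le d}$ with probability at least $2/3$. The error bound is (1).

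Since $1/\rho\le4s^2/\epsilon$ and $d\le\log(2s/\epsilon)$, the number of queries is
$$|A||B|=O\big(\rho^{-2}s(s+d\log n)\big)=O\!\left(\frac{s^5}{\epsilon^2}\Big(s+\log\frac{2s}{\epsilon}\,\log n\Big)\right).$$

Writing the queries takes time $O(n|A||B|)$, and one Gaussian elimination gives a basis of $W$. Step 3 performs $O(sn)$ further eliminations, each on $O(s)$ vectors of length $|B|$. The total time is $n\cdot poly(s,1/\epsilon,\log n)$.

For confidence $1-\delta$, run $O(\log(1/\delta))$ independent copies in parallel and return the most frequent output. By the Chernoff bound, with probability at least $1-\delta$, more than half of the copies return $f_{\le d}$. □

Theorem 1 follows by taking $\delta=1/3$ and using $\log(2s/\epsilon)\le2s/\epsilon$.

To compare with [4, Theorem 2], write $\epsilon=1/s^\beta$ with $\beta>0$. The bound there is $O((s/\epsilon)^\gamma\log n\log(1/\delta))$, where $\gamma=2.66+1/(\beta+1)+3.262/\sqrt{\beta+1}$. We have
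$$(s/\epsilon)^\gamma=s^{3.66+3.262\sqrt{\beta+1}}\,\epsilon^{-2.66}\ge s^{6.922}\,\epsilon^{-2.66}.$$
Since $\log(2s/\epsilon)=O(s\,\epsilon^{-0.66})$, our bound is $O(s^6\epsilon^{-2.66}\log n\log(1/\delta))$. It therefore implies the earlier bound for every $\beta>0$.

## 5 The Learning Algorithm for Small $\epsilon$

Lemmas 3 and 4 do not depend on how $A$ and $B$ were drawn. As in [3, 4], we can save queries by biasing the assignments towards 1.

**Theorem 3.** *Let $s\ge2$ and $\epsilon=1/s^\beta$ with $\beta>0$, and put $k=\lceil\log(\beta+1)\rceil$. Theorem 2 also holds with*
$$q=O\!\left(2^k(2s)^{2k+8}\log n\log\frac1\delta\right)=\left(\frac s\epsilon\right)^{O\left(\frac{\log(\beta+2)}{\beta+1}\right)}\log n\log\frac1\delta .$$

For small $\epsilon$, Bshouty uses a separate algorithm, whose exponent has an additional term $2\log s/(\beta+1)$ [4, Theorem 3]. He also proves a lower bound of $\log\beta/(\beta+1)$ on the exponent when $\beta>2$ and $n$ is large compared with $s/\epsilon$ [4, Theorem 8]. In that range, the exponent in Theorem 3 is within a constant factor of his lower bound.

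Let $p=1-2^{-k}$. Let $\mathcal D$ be the distribution on $\{0,1\}^n$ whose coordinates are independent and equal to 1 with probability $p$.

**Lemma 5.** *If $g$ has at most $r$ monomials and at least one of them is small, then $\mathbf{Pr}_{x\sim\mathcal D}[g(x)=1]\ge p^d/r^{k+1}$.*

*Proof.* We first recall, with its proof, a fact from [6, 11]: a nonzero polynomial $h$ with at most $r$ monomials equals 1 at some assignment with at most $\log r$ zeros. If $h$ is a single monomial, take the all-ones assignment. Otherwise, write $h=h_0+x_ih_1$, where $h_0$ and $h_1$ are nonzero and do not involve $x_i$. One of them has at most $r/2$ monomials. By induction, it equals 1 at an assignment of the other variables with at most $\log r-1$ zeros. Under this assignment $h$ is a nonzero polynomial in $x_i$, so some value of $x_i$ gives $h=1$.

Now take $Z$, $z$ and $J$ as in the proof of Lemma 1, and apply this fact to the restricted polynomial. We may then choose $y=y(z)$ to have at most $\log r$ zeros in $J$. Changing a coordinate from 1 to 0 multiplies the probability of an assignment by $(1-p)/p\ge2^{-k}$, so $\mathcal D(z)\le r^k\mathcal D(y(z))$. As before, each $y$ comes from at most $r$ assignments $z$. Hence
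$$p^d\le\sum_{z\in Z}\mathcal D(z)\le r^{k+1}\,\mathbf{Pr}_{x\sim\mathcal D}[g(x)=1]. \qquad\square$$

*Proof of Theorem 3.* We have $d\le(\beta+1)\log s+1\le2^k\log(2s)$. Since $1-t\ge4^{-t}$ for $0\le t\le1/2$, it follows that $p^d\ge(2s)^{-2}$.

Run **Learn** with $\rho=(2s)^{-(k+3)}$, drawing $A$ and $B$ from $\mathcal D$. Lemma 2 holds with Lemma 5 in place of Lemma 1, and Lemmas 3 and 4 are unchanged. The number of queries is
$$O\big(\rho^{-2}s(s+d\log n)\big)=O\big(2^k(2s)^{2k+8}\log n\big)=s^{O(k)}\log n .$$
The second form of the bound follows from $s=(s/\epsilon)^{1/(\beta+1)}$. Finally, $k=O(\beta+1)$ gives $1/\rho=poly(s/\epsilon)$, so the time bound and the confidence amplification in the proof of Theorem 2 still apply. □
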